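# Horizon-Free Learning and Robust Planning Are Equivalent for Order-Independent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose total reward is an unknown function of the number of times each arm has been pulled. Expected per-round rewards lie in $[0,1]$. We make no shape assumption, so a pull may improve or degrade any arm, permanently. We characterize when a class of such environments admits uniformly sublinear policy regret without knowledge of the horizon, once the class is given an outside option and closed under mixing with independently decaying arms.

The criterion involves no learning. Let $P_T$ be the worst-case regret of a planner who knows the environment but must serve two horizons, both at most $T$, with one schedule. The class is learnable if and only if $P_T=o(T)$. Given only an upper bound $P\ge 1$ on $P_{2T}$, an efficient algorithm with noisy bandit feedback on $n$ arms has expected policy regret $\tilde O(nP^{1/9}T^{8/9})$ at every horizon up to $T$. The main step shows that small planning regret forces the total reward to be approximately concave. When no reward ever increases and feedback is exact, we show that the greedy algorithm of Heidari, Kearns and Roth has regret $O(n+\sqrt{P_TT\log T})$. It therefore learns every learnable class of this kind.

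## 1 Introduction

When actions change future rewards, an algorithm should be compared with the best sequence of actions it could have taken. This comparison is called *policy regret*. It cannot be made sublinear against general environments with unbounded memory [Arora et al., 2012].

[Heidari et al., 2016] identified settings in which unbounded memory is harmless. Their arms are workers whose performance changes with the number of tasks they have done. If every worker tires, a greedy rule has constant policy regret and need not know the horizon. Their analysis uses three properties:

1. The reward curves have a prescribed shape.
2. The arms do not affect one another.
3. The total reward depends on how often each arm is pulled, but not on the order of the pulls.

We keep only the third property and ask which environments can be learned. This covers workers who share a supply of tasks, train one another, or need one another's output. In such environments even exact greedy play can fail.

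**Example 1** *Worker 1 drafts documents, worker 2 prepares their figures, and worker 3 does routine work. After $x_1,x_2,x_3$ assignments the total reward is $\min\{x_1,x_2\}+x_3/10$. Always choosing worker 3 takes the largest available reward in every round, and earns $T/10$. Alternating between workers 1 and 2 earns $\lfloor T/2\rfloor$, which is nearly optimal at every horizon.*

There is one obvious obstacle to horizon-free learning. The best allocation for a short horizon may not extend to a good allocation for a longer one. In that case even a planner who knows the environment has large regret.

Our main result is that this is the only obstacle, provided planning is *robust*. This means that planning remains possible after we add an outside option and mix in arbitrary independent decay curves. Under this condition, a learner can replace full knowledge of the environment by noisy bandit feedback along one irreversible trajectory (Theorem 2 and Corollary 1).

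The proof derives two facts from robust planning. First, mistakes are not amplified: up to a planning error, the long-run cost of a sequence of pulls is at most twice its short-run cost. Second, the total reward is approximately concave. Thus diminishing returns, usually an assumption, is here a consequence of learnability.

The characterization concerns guarantees that are uniform over a class and hold at all horizons. It does not cover guarantees for a single known horizon, or limits taken one instance at a time. We do not claim that the exponent $8/9$ is optimal.

Section 2 gives the model. Section 3 proves the two structural facts, presents the algorithm, and applies it to substitutes and complements. Section 4 treats decreasing rewards.

### 1.1 Related Work

Most work following [Heidari et al., 2016] keeps the arms independent. Noisy decaying arms were introduced by [Levine et al., 2017], and admit regret $\tilde O(\sqrt{nT})$ [Seznec et al., 2019]. Other papers treat noisy improving arms [Metelli et al., 2022], arms that improve and then decay [Lindner et al., 2021], and competitive ratios for improving arms [Blum and Ravichandran, 2024; Li, 2026]. [Amichay and Mansour, 2025] use a conflict between two horizons to rule out horizon-free learning under linear improvement. For the classes considered here, our result says that such a conflict exists whenever horizon-free learning is impossible.

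Interacting arms appear in tallying bandits [Malik et al., 2022], where rewards depend on counts in a window of bounded length. They also appear in graph-triggered bandits [Genalti et al., 2026], where decaying rewards are learnable on disjoint unions of cliques but not on general graphs. Both models allow order to matter, so they are incomparable with ours.

The closest technical predecessor is [Oki and Sakaue, 2024]. They show that the errors of greedy maximization accumulate only additively for gross substitutes ($M^\natural$-concave) functions. Proposition 1 uses their device of tracking the best allocation that is still reachable, but assumes no exchange property. Their learner may query a new allocation in each round, whereas ours can never undo a pull.

Nested optimal allocations are also studied offline. For set functions, optimality of the greedy chain under all linear perturbations characterizes gross substitutes [Dress and Terhalle, 1995; Paes Leme, 2017]. In economics, nestedness corresponds to normal demand, for which concavity together with supermodularity is sufficient [Quah, 2007]. Multiplicative versions are studied as incremental maximization [Bernstein et al., 2022].

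Our algorithm combines three known tools: exponential weights, randomized smoothing [Flaxman et al., 2005], and evaluating gradients at the accumulated decision [Cutkosky, 2019].

## 2 Model and Preliminaries

There are arms $1,\dots,n$ and an *outside option*, arm $0$. Put $N=n+1$. A *state* $x\in\mathbb N^N$ records the number of pulls of each arm. We write $|x|=\sum_kx_k$ for its size, $\|\cdot\|$ for the $\ell_1$ norm, and $e_k$ for the $k$th unit vector. Vector inequalities and positive parts are coordinatewise.

An *environment* is a function $\Psi$ on states such that $\Psi(0)=0$ and
$$b_k(x):=\Psi(x+e_k)-\Psi(x)\in[0,1]\quad\text{for all }x,k.$$
Thus $\Psi$ is nondecreasing and 1-Lipschitz, and moving one pull from one arm to another loses at most 1. Pulling arm $k$ in state $x$ yields an observation in $[0,1]$ whose conditional mean, given the past, is $b_k(x)$.

The policy regret of reaching state $x$ is
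$$\mathrm{Reg}(x)=\max_{|y|=|x|}\Psi(y)-\Psi(x).$$
We write $x^t$ for an algorithm's state after $t$ pulls.

A *decaying instance* is an environment $F(x)=\sum_{k=0}^nF_k(x_k)$ in which every $F_k$ is concave. This is the decreasing-reward model of [Heidari et al., 2016].

Let $\mathcal C$ be any nonempty class of environments that do not depend on $x_0$. Its class of *mixtures* is
$$\mathcal C^+=\{(1-\theta)\Phi+\theta F:\ \Phi\in\mathcal C,\ \theta\in[0,1],\ F\text{ a decaying instance}\}.$$
We have $\mathcal C\subseteq\mathcal C^+$, and mixing a member of $\mathcal C^+$ with a decaying instance gives another member.

**Definition 1** *The planning regret of $\mathcal C$ is*
$$P_T=\sup_{\Psi\in\mathcal C^+}\ \max_{s\le t\le T}\ \min_{\substack{z\le y\\ |z|=s,\ |y|=t}}\big[\mathrm{Reg}(z)+\mathrm{Reg}(y)\big].$$

The planner in this definition knows $\Psi$, $s$ and $t$. Its only constraint is that it cannot take back pulls.

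Neither mixing nor order-independence can simply be dropped from our result.

- Suppose two arms pay nothing for their first $T/2$ pulls, after which one of them, unknown to the learner, pays 1 per pull. Each instance has a schedule that is optimal at all horizons. Yet every learner has regret $\Omega(T)$ on one of the two instances.
- If order may matter, the first pull can secretly decide whether all later rewards are 0 or 1. A planner then loses $O(1)$ even after mixing, while a learner loses $\Omega(T)$.

## 3 Arbitrary Reward Functions

### 3.1 The Offline Setting

Throughout this subsection, fix $T$ and a number $p\ge9P_T$. We first extend the planning guarantee to restricted problems.

A *box* is a set of states $Q=\{x:\underline x\le x\le\overline x\}$, and $Q_s$ denotes its states of size $s$. Call $\psi$ *admissible on $Q$* if
$$\psi(x)=\Psi(x)+\sum_kG_k(x_k),$$
where $\Psi\in\mathcal C^+$ and each $G_k$ is concave, with increments in $[-2,2]$, on the $k$th side of $Q$. For $x\in Q$ let $\mathrm{gap}(x)=\max_{Q_{|x|}}\psi-\psi(x)$.

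**Lemma 1** *Let $\psi$ be admissible on $Q$, and let $s\le t\le T$ with $Q_s,Q_t$ nonempty. There are $z\in Q_s$ and $y\in Q_t$ with*
$$\mathrm{gap}(z)+\mathrm{gap}(y)+|(z-y)_+|\le p.$$

**Proof** Extend each $G_k$ with increments $4$ below $\underline x_k$ and $-4$ above $\overline x_k$. Up to an additive constant, $(\sum_kG_k(x_k)+4|x|)/8$ is a decaying instance. Hence $(\psi(x)+4|x|)/9$ is, up to a constant, in $\mathcal C^+$. So there are states $z\le y$ of sizes $s,t$ whose total suboptimality for the extended $\psi$ is at most $9P_T$.

We now move each of these states into $Q$. If a state has $x_k>\overline x_k$, move a pull from $k$ to some $j$ with $x_j<\overline x_j$. Otherwise, if $x_k<\underline x_k$, move a pull to $k$ from some $j$ with $x_j>\underline x_j$. A suitable $j$ exists because $Q$ contains a state of the same size.

Each move increases $\psi$ by at least $4-2-1=1$ and increases $|(z-y)_+|$ by at most 1. The process therefore ends in $Q$ with the required bound. ∎

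For $|x|\le t$, let
$$W_t(x)=\max\{\Psi(y):y\ge x,\ |y|=t\}$$
be the best total reward still reachable at horizon $t$. For $x\le x'$, let
$$D(x,x')=W_{|x'|}(x)-\Psi(x')$$
be the short-run regret of going from $x$ to $x'$. The next proposition says that short-run regret controls long-run regret.

**Proposition 1** *Let $\Psi\in\mathcal C^+$, $x\le x'$ and $|x'|\le t\le T$. Then $W_t(x)-W_t(x')\le|x'-x|$. Moreover, for every integer $J\ge0$,*
$$W_t(x)-W_t(x')\le 2D(x,x')+2pJ+2^{-J}|x'-x|.$$

**Proof** For $y\ge x$ put $h(y)=|(x'-y)_+|$, so that $h(y)\le|x'-x|$. For $\theta\in[0,1]$, let $U(\theta)$ be the maximum of $\Psi-\theta h$ over states $y\ge x$ of size $t$. Let $u(\theta)$ be the same maximum at size $|x'|$.

We have $U(0)=W_t(x)$. Also $U(1)=W_t(x')$, because moving $h(y)$ pulls turns $y$ into a state above $x'$. Since $U(0)-U(\theta)\le\theta|x'-x|$, the first claim follows, as does the case $J=0$.

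For $\theta\le1/2$, apply Lemma 1 to $\Psi-\theta h$, on a large box with lower corner $x$, at sizes $|x'|$ and $t$. The resulting states $z,y$ satisfy
$$U(2\theta)\ge U(\theta)-\mathrm{gap}(y)-\theta h(y),$$
$$u(\theta/2)\ge u(\theta)-\mathrm{gap}(z)+\tfrac{\theta}{2}h(z),$$
and $h(y)\le h(z)+|(z-y)_+|$. Combining these inequalities gives
$$U(\theta)-U(2\theta)\le2\big(u(\theta/2)-u(\theta)\big)+2p.$$

Sum this over $\theta=2^{-1},\dots,2^{-J}$. The function $u$ takes values between $\Psi(x')$ and $\Psi(x')+D(x,x')$, so
$$U(2^{-J})-U(1)\le2D(x,x')+2pJ.$$
Adding $U(0)-U(2^{-J})\le2^{-J}|x'-x|$ finishes the proof. ∎

Our main structural result is an approximate form of Jensen's inequality.

**Theorem 1** *Let $p\ge\max\{1,9P_T\}$, $\kappa=10^5N^{7/3}p^{1/3}$ and $L\ge1$. Let $X$ be a random state whose possible values have size at most $T-L$ and lie within distance $L$ of one another. Then for every $\Psi\in\mathcal C^+$ and every state $m$,*
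$$\mathbb E\Psi(X)\le\Psi(m)+\|\mathbb EX-m\|+\kappa L^{2/3}.$$

The idea is as follows. If concavity fails, a suitable perturbation has two distant maximizers separated by a valley. Planning then produces a nearly optimal pair, on opposite sides of the valley, that agrees in one coordinate. We fix that coordinate and repeat until no coordinates remain. The passage from nearly unique maximizers to concavity parallels Motzkin's classical theorem that a closed set with unique nearest points is convex.

**Lemma 2** *Let $p\ge\max\{1,9P_T\}$. Let $Q$ be a box with lower corner $o$ and sides of length at most $L$, where $L\ge1$, and let $s\le T-L$. Put*
$$\tau=\lceil(NpL^2)^{1/3}\rceil,\qquad \eta=4000N\tau/L^2,$$
*and suppose $L\ge10^4N\tau$. For $\Phi\in\mathcal C$ and $q\in[-1,1]^N$, any two maximizers on $Q_s$ of*
$$\psi(x)=\Phi(x)+q\cdot x-\eta\|x-o\|_2^2$$
*differ by at most $L/2$ in every coordinate.*

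**Proof** From $L^3\ge\tau^3\ge pL^2$ we get $L\ge p$, and hence $\tau\ge p$. Suppose two maximizers have $i$th coordinates $\alpha$ and $\alpha'>\alpha+L/2$. We will repeatedly modify the box and the function, keeping the names $Q$ and $\psi$.

*Creating a valley.* Restrict coordinate $i$ to $[\alpha,\alpha']$ and subtract $\eta(x_i-\alpha)(\alpha'-x_i)$ from $\psi$. This replaces the quadratic in coordinate $i$ by its chord. Both maximizers keep their values, and no value increases.

Let $\mu=(\alpha+\alpha')/2$. Call a state *left* if $x_i\le\mu-L/8$, *right* if $x_i\ge\mu+L/8$, and *middle* otherwise. Say that there is a *valley of depth $V$* if the following hold in $Q_s$:

- Both left and right states exist.
- The best left and best right values differ by at most $30\tau$.
- Both of these values exceed every middle value by at least $V$.

Every middle state has just lost at least $3\eta L^2/64$. So there is a valley of depth $187N\tau$.

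We now describe a stage that starts with a valley of depth $V\ge156\tau$. It fixes a previously unfixed coordinate other than $i$, and leaves a valley of depth $V-155\tau$. The initial depth allows $N$ stages, but there are only $N-1$ such coordinates. This contradiction will prove the lemma.

*Restoring a tie.* Subtract $\zeta\|x-o\|_2^2$, where $\zeta=\tau/(NL^2)$. This lowers each value by at most $\tau$. Next add $\gamma(x_i-\mu)$. The best right value minus the best left value is continuous in $\gamma$ and increases at rate at least $L/4$. So some $\gamma$ with $|\gamma|\le124\tau/L$ makes both equal to a common value $M$. This last term changes each value by at most $62\tau$. Hence every middle value in $Q_s$ is at most $M-(V-125\tau)$, and $M=\max_{Q_s}\psi$.

The function remains admissible through all $N$ stages. Indeed, the increments of its separable part are at most
$$1+2\eta L+126N\tau/L<2$$
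in absolute value, and replacing a quadratic by a chord preserves this bound. In particular, $\psi$ is 3-Lipschitz on $Q$.

Adding $\tau e_i$ to a best left state stays in $Q$, because a right state exists. So $\psi$ has a maximizer $c$ on $Q_{s+\tau}$, and $\psi(c)\ge M-3\tau$. Assume $c_i\ge\mu$, and let $a$ be a best left state in $Q_s$. If $c_i<\mu$, exchange left and right in what follows.

*Finding a common coordinate.* We claim that $|a_k-c_k|<4\tau$ for some unfixed coordinate $k$. Suppose not. On the box spanned by $a$ and $c$, consider
$$\psi'(x)=\psi(x)-\zeta\sum_k(x_k-a_k)(c_k-x_k).$$
This replaces the most recent quadratic by its chords, so $\psi'$ is admissible. We have $\psi'\le\psi$ on this box, with equality at $a$ and $c$. Thus $a$ and $c$ remain maximizers at their sizes.

If $x$ is a state of this box of size $s$ or $s+\tau$, and $\hat x$ is a nearest corner, its gap for $\psi'$ therefore satisfies
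$$\mathrm{gap}(x)\ge\zeta\sum_k(x_k-a_k)(c_k-x_k)\ge2\zeta\tau\|x-\hat x\|.$$
Lemma 1 now gives states $z,y$ of sizes $s,s+\tau$ with
$$\|z-\hat z\|+\|y-\hat y\|\le\frac{p}{2\zeta\tau}\le\frac\tau2,$$
$$\|y-z\|=\tau+2|(z-y)_+|\le3\tau.$$
Distinct corners are at distance at least $4\tau$, so $\hat z=\hat y$. But then $\tau\le\|y-z\|\le\tau/2$, which is impossible. This proves the claim. Moreover $k\ne i$, since $c_i-a_i\ge L/8$.

*Fixing the coordinate.* Change the $k$th coordinate of $c$ to $a_k$. Then move other coordinates toward those of $a$ until the size is $s$, which takes at most $5\tau$ unit steps. The resulting state $c'\in Q_s$ has $c'_k=a_k$ and $\|c'-c\|\le9\tau$. Hence $\psi(c')\ge M-30\tau$.

The state $c'$ is not left, because $c'_i\ge\mu-5\tau$. It is not middle, because $V-125\tau>30\tau$. So it is right. Restricting $Q$ to $x_k=a_k$ retains both $a$ and $c'$, and leaves a valley of depth $V-155\tau$. ∎

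**Proof of Theorem 1** A decaying instance satisfies the inequality without the last term, by Jensen's inequality for its piecewise linear extension. So it suffices to treat $\Phi\in\mathcal C$.

Since $\Phi$ ignores coordinate 0, we may redefine $X_0$ so that all values of $X$ have the same size $s\le T-L$. The values then lie in a box $Q$ with sides at most $L$. For a distribution $\nu$ on $Q_s$, put
$$\mathrm{val}(\nu)=\mathbb E_\nu\Phi-\sum_{k\ge1}|\mathbb E_\nu x_k-m_k|.$$
We must show that the law of $X$ has value at most $\Phi(m)+\kappa L^{2/3}$. Take $\tau,\eta,o$ as in Lemma 2.

If $L<10^4N\tau$, the Lipschitz property gives
$$\mathrm{val}(\nu)\le\Phi(m)+NL\le\Phi(m)+10^4N^2\tau.$$

Otherwise consider the bilinear game
$$\max_{\nu'}\min_q\ \mathbb E_{\nu'}\big[\Phi(x)-\eta\|x-o\|_2^2+q\cdot(x-m)\big],$$
where $\nu'$ is a distribution on $Q_s$ and $q\in[-1,1]^N$ has $q_0=0$. At a saddle point $(\nu',q)$, the distribution $\nu'$ is supported on maximizers of the bracketed function. By Lemma 2, its support lies in a box with sides at most $L/2$. Optimality of $\nu'$ also gives
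$$\mathrm{val}(\nu)\le\mathrm{val}(\nu')+\eta NL^2=\mathrm{val}(\nu')+4000N^2\tau.$$

Repeat with $L/2,L/4,\dots$ until the first case applies. Every scale $L'$ used is at least 1, so its value of $\tau$ is at most $2(Np)^{1/3}L'^{2/3}$. The total error is at most
$$2\cdot10^4N^2(Np)^{1/3}\sum_{j\ge0}(2^{-j}L)^{2/3}\le\kappa L^{2/3}.$$
This proves the theorem. ∎

### 3.2 The Online Setting

Example 1 shows that the rewards at a single state can conceal a profitable combination of arms. Our algorithm therefore makes a random number of extra pulls of each arm before taking a measurement. It passes these measurements to exponential weights, which it restarts periodically.

Given $T$ and an integer $p\ge1$, set
$$K=\Big\lceil\Big(\frac{T}{N^9p\ln N}\Big)^{1/9}\Big\rceil,\qquad w=N^7pK^4,\qquad \ell=NwK,$$
$$m=\lceil K^2N\ln N\rceil,\qquad \alpha=\sqrt{\frac{2\ln N}{Nm}}.$$

**Algorithm 1** Repeat the following *phase* until time runs out. Set $\pi$ to the uniform distribution on the arms, and perform $m$ *steps*. Each step is as follows.

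1. Pull each arm $k$ exactly $\lfloor\ell\pi_k\rfloor$ times.
2. Draw $\xi$ uniformly from $\{0,\dots,w-1\}^N$, and pull each arm $k$ another $\xi_k$ times.
3. Pull a uniformly random arm $k$ once and observe $r$. Multiply $\pi_k$ by $e^{-\alpha N(1-r)}$ and renormalize.
4. Pull arbitrary arms until the step has used exactly $\ell+Nw$ pulls.

**Theorem 2** *Let $\mathcal C$ be any class as in Section 2, and let $p\ge\max\{1,9P_{2T}\}$ be an integer. For every $\Psi\in\mathcal C^+$ and every $t\le T$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(x^t)\le C\,N\,(p\ln N)^{1/9}\,T^{8/9},$$
*where $C$ is an absolute constant. If the algorithm is started in a state $x$ with $|x|\le t$, the same bound holds for $\mathbb ED(x,x^t)$.*

*Conversely, every algorithm, even one that is told $\Psi$, satisfies*
$$\sup_{\Psi\in\mathcal C^+}\max_{t\le T}\mathbb E\,\mathrm{Reg}(x^t)\ge P_T/2.$$

The proof has three parts. Lemma 3 shows that the measurements estimate approximate supergradients. Lemma 4 shows that each phase earns nearly the best rate available over a much longer window. Proposition 1 then converts this into a policy regret bound. All constants hidden by $O(\cdot)$ in this proof are absolute.

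With $\xi$ as in the algorithm, define
$$\bar\Psi(x)=\mathbb E\Psi(x+\xi),\qquad g_k(x)=\mathbb Eb_k(x+\xi)=\bar\Psi(x+e_k)-\bar\Psi(x).$$
Then $g(x)\in[0,1]^N$ and $0\le\bar\Psi-\Psi\le Nw$.

**Lemma 3** *There is $\beta=O(1/K)$ such that*
$$\bar\Psi(x+d)-\bar\Psi(x)\le g(x)\cdot d+\beta\|d\|$$
*whenever $x$ and $x+d$ are states with $\max\{|x|,|x+d|\}+Nw+\|d\|\le2T$.*

**Proof** Write $\Delta(d)=\bar\Psi(x+d)-\bar\Psi(x)-g(x)\cdot d$. The laws of $x+\xi$ and $x'+\xi$ have total variation distance at most $\|x-x'\|/w$. So the same bound holds for $|g_k(x)-g_k(x')|$. Summing along a shortest lattice path gives
$$\Delta(d)\le\|d\|^2/w. \tag{1}$$

Let $d'$ be $d/2$ rounded toward zero. Apply Theorem 1, with $2T$ in place of $T$, to the uniform distribution on $\{x+\xi,\,x+d+\xi\}$ and the state $x+d'+\xi$. Then average over $\xi$. Since $\|d/2-d'\|\le N/2$ and $\kappa\ge N$, this gives
$$\Delta(d)\le2\Delta(d')+4\kappa L^{2/3}\qquad\text{for }L\ge\max\{1,\|d\|\}. \tag{2}$$

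Put $h=(\kappa w)^{3/4}$ and $L_j=2^{-j}\|d\|$. Apply (2) repeatedly, until the first $J$ with $L_J\le h$, and then apply (1). We obtain
$$\Delta(d)\le\|d\|\Big(\frac hw+4\kappa\sum_{j<J}L_j^{-1/3}\Big)\le21\kappa^{3/4}w^{-1/4}\|d\|.$$
By the choice of $w$, the coefficient is $O(1/K)$. ∎

Let $H=m(\ell+Nw)$ be the length of a phase, and let $\Lambda=KH$.

The upper bound in Theorem 2 is trivial if $T<N^9p\ln N$. Otherwise
$$\Lambda=O(K^8N^9p\ln N)=O(T/K),$$
and it suffices to prove a bound of $O(T/K)$. This too is trivial if $T<3\Lambda$. We therefore assume $3\Lambda\le T$, which ensures the size condition in each use of Lemma 3 below.

Number the phases from 0. Let $X_j$ be the state at the start of phase $j$, and define
$$\gamma_j=\bar\Psi(X_{j+1})-\bar\Psi(X_j),$$
$$\sigma_j=\frac1\Lambda\max_{d\ge0,\ |d|=\Lambda}\big[\bar\Psi(X_j+d)-\bar\Psi(X_j)\big].$$
Note that $\gamma_j\in[0,H]$ and $\sigma_j\in[0,1]$.

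**Lemma 4** *Every phase $j$ completed by time $T$ satisfies $\mathbb E\gamma_j\ge H\,\mathbb E\sigma_j-O(H/K)$.*

**Proof** Condition on the history before the phase. Let $d$ attain $\sigma_j$, and put $v=d/\Lambda$. This is a probability vector that is fixed throughout the phase.

In step $i$, let $\pi^i$ be the distribution used and $u^i$ the state after line 1. By Lemma 3, monotonicity, and $|u^i-X_j|\le H$,
$$\Lambda\, g(u^i)\cdot v\ge\bar\Psi(u^i+d)-\bar\Psi(u^i)-\beta\Lambda\ge\Lambda\sigma_j-H-\beta\Lambda. \tag{3}$$

Next apply Lemma 3 at $u^i$ in the backward direction $-\lfloor\ell\pi^i\rfloor$. It shows that line 1 increases $\bar\Psi$ by at least $\ell\, g(u^i)\cdot\pi^i-N-\beta\ell$. The other lines cannot decrease $\bar\Psi$. Hence
$$\gamma_j\ge\ell\sum_{i=1}^mg(u^i)\cdot\pi^i-mN-\beta m\ell. \tag{4}$$

Let $c^i=N(1-r)e_k$ be the loss vector used in line 3. Given the history through line 1, its $k$th coordinate has mean $1-g_k(u^i)$ and second moment at most $N$. For arbitrary nonnegative loss vectors, exponential weights satisfies
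$$\sum_i(\pi^i-v)\cdot c^i\le\frac{\ln N}{\alpha}+\frac\alpha2\sum_i\sum_k\pi^i_k(c^i_k)^2;$$
see the proof of Theorem 3.1 in [Bubeck and Cesa-Bianchi, 2012]. Taking expectations gives
$$\mathbb E\sum_i g(u^i)\cdot(v-\pi^i)\le\sqrt{2mN\ln N}=O(m/K). \tag{5}$$

Combine (3), (4) and (5), using $m\ell=HK/(K+1)$ and $mN\le H/K$. ∎

**Proof of Theorem 2** Let $M$ be the number of phases completed by time $t$. If $M<K$, fewer than $\Lambda$ pulls have been made and we are done.

For $0\le j\le M-K$, call the $K$ phases starting with phase $j$ a *block*. Put $D_j=D(X_j,X_{j+K})$. Since $0\le\bar\Psi-\Psi\le Nw$,
$$D_j\le\Lambda\sigma_j-\sum_{i=0}^{K-1}\gamma_{j+i}+Nw.$$
Lemma 4 gives
$$\mathbb ED_j\le\sum_{i=0}^{K-1}\mathbb E(\gamma_j-\gamma_{j+i})+O(H).$$
For fixed $i$, the sum of $\gamma_j-\gamma_{j+i}$ over $j$ telescopes and is at most $iH\le\Lambda$. Therefore
$$\frac1K\sum_{j=0}^{M-K}\mathbb ED_j\le\Lambda+O(MH/K)=O(T/K). \tag{6}$$

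The quantity $D(X_0,x^t)=W_t(X_0)-W_t(x^t)$ is the total decrease of $W_t$ along the trajectory. For each residue $a$ modulo $K$, the blocks with $j\equiv a$ are disjoint and cover all but at most $2\Lambda$ rounds. Each uncovered round costs at most 1, by the first part of Proposition 1. On the blocks we use its second part with $J=K$. This gives
$$D(X_0,x^t)\le2\Lambda+2\sum_{j\equiv a}D_j+\frac T\Lambda\big(2pK+2^{-K}\Lambda\big).$$
Average over $a$, take expectations, and use (6) together with $\Lambda\ge pK^2$. The result is $O(T/K)$, as required.

For the converse, every trajectory has $x^s\le x^t$ when $s\le t$. So $\mathbb E\,\mathrm{Reg}(x^s)+\mathbb E\,\mathrm{Reg}(x^t)$ is at least the minimum in Definition 1. One of the two terms is at least half of that minimum. ∎

A doubling schedule removes the need to know $T$.

**Corollary 1** *Fix $n$ and a class $\mathcal C$. The following are equivalent.*

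1. *$P_T=o(T)$.*
2. *Some algorithm that is not told the horizon or the environment, and receives only noisy bandit feedback, has $\sup_{\Psi\in\mathcal C^+}\mathbb E\,\mathrm{Reg}(x^t)=o(t)$.*

*If $P_T=O(T^{1-\delta})$ for some $\delta\in(0,1]$, the regret can be made $O(t^{1-\delta/9})$.*

**Proof** The second statement implies the first by the converse in Theorem 2.

For the other direction, make the first pull arbitrarily. Let epoch $i\ge1$ consist of rounds $2^{i-1}+1,\dots,2^i$. In this epoch, run Algorithm 1 with $T=2^i$ and $p_i=\lceil9P_{2^{i+1}}\rceil+1$. Let $B_i$ be the corresponding bound from Theorem 2.

Suppose $t$ lies in epoch $I$, and let $1\le r\le I$. The first $2^{I-r}$ rounds decrease $W_t$ by at most $2^{I-r}$. Apply Proposition 1 with $J=r$ to each of the last $r$ epochs, stopping the final one at time $t$. Then
$$\mathbb E\,\mathrm{Reg}(x^t)\le2^{I-r+1}+2\sum_{i=I-r+1}^{I}B_i+2p_Ir^2.$$
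If $P_T=o(T)$, divide by $t$, let $t\to\infty$, and then let $r\to\infty$. For the polynomial rate, take $r=I$. ∎

### 3.3 Examples

By Corollary 1, deciding learnability is an offline calculation. We carry it out for two nonparametric families.

**Proposition 2**

*(a) If every member of $\mathcal C$ is $M^\natural$-concave, then $P_T=0$.*

*(b) Suppose every member has the form*
$$\Phi(x)=\phi\Big(\sum_{k\in S_1}x_k,\ \dots,\ \sum_{k\in S_r}x_k\Big).$$
*Here $S_1,\dots,S_r$ partition the arms $1,\dots,n$, and $\phi:\mathbb R_+^r\to\mathbb R$ is concave, supermodular, nondecreasing and 1-Lipschitz. The partition and $\phi$ may vary across the class. Then $P_T\le2N$.*

*In both cases, policy regret $O(t^{8/9})$ is achievable for fixed $n$ without knowing the horizon.*

**Proof** (a) $M^\natural$-concavity is preserved by nonnegative scaling and by adding a separable concave function [Murota, 2003]. Every mixture $\Psi$ therefore has the following exchange property [Murota and Shioura, 1999; see also Oki and Sakaue, 2024]. If $|z|\le|y|$ and $z_i>y_i$, there is $j$ with $z_j<y_j$ such that
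$$\Psi(z)+\Psi(y)\le\Psi(z-e_i+e_j)+\Psi(y+e_i-e_j).$$
Choose optimal states $z,y$ of sizes $s\le t$ at minimum distance. An exchange would give a closer optimal pair, so $z\le y$.

(b) Fix a mixture $(1-\theta)\Phi+\theta F$ and horizons $s\le t$. Put $S_0=\{0\}$. Let $E_i(u)$ be the largest reward obtainable from $F$ with $u$ pulls inside $S_i$. It is concave in $u$ and is attained by nested greedy allocations. Extend it piecewise linearly.

For $\epsilon>0$, consider the function
$$(1-\theta)\phi(u_1,\dots,u_r)+\theta\sum_{i=0}^rE_i(u_i)-\epsilon\|u\|_2^2-\lambda|u|$$
on $[0,t]^{r+1}$. It is strictly concave, so its maximizer is unique and continuous in $\lambda$. It is supermodular, so the maximizer is coordinatewise nonincreasing in $\lambda$ [Topkis, 1978].

As $\lambda$ varies, we therefore obtain nested real vectors of sizes $s$ and $t$. Each is within $\epsilon t^2$ of the unperturbed optimum for its size. Round both down, and then complete them to nested integer vectors of the same sizes as before. Each loses at most $r+1\le N$. Let $\epsilon\to0$. ∎

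Part (b) includes Example 1. It describes an unknown production function with complementary roles, each filled by an unknown team of interchangeable workers. A pull can then lower the rewards of some arms and raise those of others.

Changing $\Phi$ by at most $\Delta$ on all states of size at most $T$ changes $P_T$ by at most $4\Delta$. Both families therefore remain learnable under perturbations of any shape whose cumulative size is uniformly $o(T)$, provided rewards stay in $[0,1]$.

For a negative example, take two overlapping pools of $h$ tasks each:
$$\Phi(x)=\tfrac12\min\{x_1+x_2,h\}+\tfrac12\min\{x_2+x_3,h\}.$$
Consider the mixture $\frac34\Phi+\frac14(x_1+x_3)$. Suppose a schedule pulls arm 2 exactly $j$ times in the first $h$ rounds. It has regret at least $(h-j)/8$ at horizon $h$, and at least $j/4$ at horizon $2h$. Thus $P_{2h}\ge h/8$. The class containing these environments for all $h$ fails the criterion, although no reward in it ever increases.

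## 4 Decreasing Reward Functions

Call an environment *decreasing* if $b_k(x')\le b_k(x)$ for all $k$ and all $x\le x'$. The arms may otherwise interact arbitrarily. Mixtures of decreasing environments are decreasing.

The greedy algorithm of [Heidari et al., 2016] pulls each arm once, and then always pulls an arm whose most recent reward is largest. It was designed for independent arms. We show that it succeeds on $\mathcal C^+$ whenever any horizon-free algorithm does, and it needs no bound on $P_T$.

**Theorem 3** *Suppose every member of $\mathcal C$ is decreasing and rewards are observed exactly. For every $\Psi\in\mathcal C^+$ and every $T\ge1$, the greedy algorithm satisfies*
$$\mathrm{Reg}(x^T)\le2N+3+38\sqrt{P_T\,T\,\lceil\log_2T\rceil}.$$

**Proof** Give each arm an index equal to its last observed reward, or 1 before its first pull. Indices never increase, and each is an upper bound on all future rewards of its arm.

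Let $M_t$ be the largest index before round $t$. The reward in that round is $M_t-\delta_t$, where $\delta_t\ge0$ is the drop in the index of the pulled arm. Each index drops by at most 1 in total, so $\sum_t\delta_t\le N$.

Divide time into blocks of length $\Lambda$, the last possibly shorter. Consider a block running from round $a$ to round $a'$. No sequence of pulls from its initial state earns more than $M_a$ per round. Its short-run regret is therefore at most
$$\Lambda(M_a-M_{a'})+\sum_{t=a}^{a'}\delta_t.$$
Over all blocks, these quantities sum to at most $\Lambda+N$.

Apply Proposition 1 with $p=9P_T$ and $J=\lceil\log_2T\rceil$. It gives
$$\mathrm{Reg}(x^T)\le2\Lambda+2N+18P_TJ\lceil T/\Lambda\rceil+1.$$
The theorem is trivial if $P_TJ>T$. Otherwise take $\Lambda=\max\{1,\lceil\sqrt{P_TJT}\rceil\}$. ∎

## 5 Future Directions

For order-independent classes with an outside option, closed under mixing with decaying instances, horizon-free learning is possible exactly when two-horizon planning is. Several questions remain.

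- **The optimal exponent.** When $P_T$ is bounded, Theorem 2 gives regret of order $T^{8/9}$. Stationary noisy bandits already require $\Omega(\sqrt{nT})$ for $T\ge n$ [Auer et al., 2002]. A polynomial gap between planning and learning is thus unavoidable, but its size is open.
- **Removing the outside option.** Without it, Lemma 2 gives concavity only among states of equal size. We do not know whether the characterization still holds.
- **Known horizons.** Planning for one known horizon has no regret, so a characterization for that setting needs a different quantity.
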